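\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dpa}{\Delta_{\mathrm{pa}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\len}{len}

\title{A Short Proof of Spatial Adaptation for CART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Cai and Tan recently showed that, under structural assumptions, CART with
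the minimum impurity decrease (MID) stopping rule estimates a sparse,
anisotropic regression function at the local minimax rate, up to logarithms, at
all points at once. Their proof uses localized Rademacher complexity,
Bousquet's inequality and peeling. We prove the same theorem, with explicit
constants, from Markov's inequality and one union bound. The union bound
controls the count, the sum and the sum of squares of the responses in each
cell. The rest of the argument is deterministic.
\end{abstract}

\section{Introduction}

The CART algorithm \citep{breiman1984} grows a regression tree by repeatedly
making the axis-aligned cut that most reduces the training error. The same
responses choose the cells and are then averaged over them, which makes the
estimator hard to analyze. Polynomial rates in $L^2$ were obtained by
\citet{chi2022} and \citet{mazumder2023} under the sufficient impurity decrease
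(SID) condition. Recently, \citet[Theorem~4.4]{xu2026cart} proved a pointwise
result: if the tree stops whenever the best reduction falls below a suitable
threshold, then its error at each point is governed by the smoothness at that
point.

The idea of their proof is simple. A leaf was not split, so its bias is small.
Its parent was split, so the leaf is not too small to average over. Most of the
work lies in comparing empirical and population quantities over all cells, with
unbounded responses and no minimum leaf size. For this they adapt the empirical
process theory of \citet{xu2026erm}, and we know of no other proof of their
theorem. It is natural to ask:

\begin{quote}
\emph{How much probability does the spatial adaptation of CART require?}
\end{quote}

We show that a Chernoff bound on a finite grid is enough. The simplification
comes from three observations.
\begin{enumerate}
\item[(a)] (Nonnegative weights.) The response need not be separated into
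signal and noise. The sums of $1$, $Y_+$, $Y_-$ and $Y^2$ over a cell increase
with the cell, so bounds for grid cells pass to all cells by sandwiching.
\item[(b)] (The second moment handles small cells.) A Bernstein bound on the
sum of the responses is too weak in a cell with very few observations. There,
Cauchy--Schwarz and the sum of squares give the right bound, with no truncation
and no extra logarithm.
\item[(c)] (Fewer cases along the path.) One inequality shows that a selected
split is both nearly optimal and along a relevant coordinate. One bound on side
lengths covers both split and unsplit coordinates.
\end{enumerate}
The assumptions, and the plan of playing a leaf against its parent, are those of
\citet{xu2026cart}. The complete proof consists of Section~\ref{sec:proof} and
Appendix~\ref{app:conc}, and it invokes no result from the papers we cite. In
Section~\ref{sec:1d} we also recover their separate one-dimensional theorem.

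\section{Setup and preliminaries}

\subsection{Regression model}

The data $(\bX_i,Y_i)$, $i\in[n]$, are $n\ge2$ independent copies of
$(\bX,Y)\in[0,1]^d\times\mathbb R$. The regression function
$f^*(\bx)=\E[Y\mid\bX=\bx]$ depends only on the coordinates in a set
$S\subseteq[d]$ of size $s\ge1$, which we call \emph{relevant}.

\begin{assumption}[Bounded density]\label{as:density}
The vector $\bX$ has a density on $[0,1]^d$ with values in
$[p_{\min},p_{\max}]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}[Sub-Gaussian response]\label{as:subg}
The conditional $\psi_2$ norm of $Y$ given $\bX$ is at most $K$, that is,
$\E[\exp(Y^2/K^2)\mid\bX]\le2$.
\end{assumption}

Note that $p_{\min}\le1$, and that $\E[Y^2\mid\bX]\le K^2$ by Jensen's
inequality. We write $Pg=\E[g(\bX,Y)]$, $P_ng=n^{-1}\sum_ig(\bX_i,Y_i)$,
$y\vee z=\max\{y,z\}$ and $Y_\pm=(\pm Y)\vee0$.

\subsection{Cells}

A \emph{cell} is a product $A=\prod_jA_j$ of subintervals of $[0,1]$, with side
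lengths $\len_j(A)$ and volume $\Vol(A)$. With $\1_A=\1\{\bX\in A\}$ and the
convention $0/0=0$, set
\[
p_A=P\1_A,\qquad \hat p_A=P_n\1_A,\qquad
\mu_A=\frac{P(Y\1_A)}{p_A},\qquad
\overline Y_A=\frac{P_n(Y\1_A)}{\hat p_A}.
\]
Thus $|\mu_A|\le K$. The \emph{residual variation} of $A$ is
$V(A)=P\bigl((f^*-\mu_A)^2\1_A\bigr)$.

Let $\mathcal A_S$ be the class of cells with $A_j=[0,1]$ for every $j\notin S$.
Let $\mathcal B$ be the class of cells for which this fails for at most one
$j\notin S$.

\subsection{Splits, CART and the stopping rule}

A split $(A,j,b)$ has children $A_L=A\cap\{x_j\le b\}$ and
$A_R=A\cap\{x_j>b\}$. If $A\in\mathcal A_S$, both lie in $\mathcal B$. Writing
the subscripts $A_L,A_R$ as $L,R$, the population and empirical
\emph{impurity decreases} are
\begin{equation}\label{eq:delta}
\Delta(A,j,b)=\frac{p_Lp_R}{p_L+p_R}(\mu_L-\mu_R)^2,
\qquad
\widehat\Delta(A,j,b)=\frac{\hat p_L\hat p_R}{\hat p_L+\hat p_R}
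(\overline Y_L-\overline Y_R)^2 .
\end{equation}
By the law of total variance, $\Delta(A,j,b)=V(A)-V(A_L)-V(A_R)$. We denote the
suprema over $(j,b)$ by $\Delta_{\max}(A)$ and $\widehat\Delta_{\max}(A)$. We
write $\Delta_{\max}(A,J)$ when $j$ is restricted to $J$, with value $0$ if $J$
is empty. A split is \emph{competitive} if
$\Delta(A,j,b)\ge\Delta_{\max}(A)/2$.

For $\delta>0$, the algorithm CART-MID$(\delta)$ starts from the root $[0,1]^d$.
A node $A$ becomes a leaf if $\widehat\Delta_{\max}(A)<\delta$. Otherwise it is
split at any maximizer of $\widehat\Delta(A,j,b)$. Both children then contain
data, so the recursion ends. The estimate is $\hat f_\delta(\bx)=\overline Y_A$,
where $A$ is the leaf containing $\bx$.

\subsection{Concentration from three moments}

Fix $u\ge0$ and put
\[
\eps=60\sqrt{\frac{s\log(nd)+u}{n}} .
\]
The next two lemmas are proved in Appendix~\ref{app:conc}. The first is the only
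probabilistic step in the paper.

\begin{lemma}[Three moments per cell]\label{lem:moments}
Under Assumptions~\ref{as:density} and~\ref{as:subg}, there is an event
$\mathcal E$ of probability at least $1-e^{-u}$ on which
\begin{equation}\label{eq:moments}
\bigl|(P_n-P)(Y^k\1_B)\bigr|\le K^k\eps\,(\sqrt{p_B}\vee\eps)
\qquad\text{for all }B\in\mathcal B\text{ and }k=0,1,2 .
\end{equation}
\end{lemma}

\begin{lemma}[Masses, averages and impurity decreases]\label{lem:compare}
On $\mathcal E$, for every $B\in\mathcal B$ and every split $(A,j,b)$ with
$A\in\mathcal A_S$ and $j\in[d]$,
\begin{enumerate}
\item[\textup{(i)}] $\bigl|\sqrt{\hat p_B}-\sqrt{p_B}\bigr|\le\eps$;
\item[\textup{(ii)}] $\sqrt{\hat p_B}\,|\overline Y_B-\mu_B|\le4K\eps$;
\item[\textup{(iii)}]
$\bigl|\widehat\Delta(A,j,b)^{1/2}-\Delta(A,j,b)^{1/2}\bigr|\le10K\eps$.
\end{enumerate}
\end{lemma}

\begin{remark}[Related work]
Lemma~\ref{lem:moments} combines two classical devices, Bernstein's exponential
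moment bound and bracketing. Finite families of approximating rectangles were
used for trees by \citet{wager2015}, \citet{chi2022} and \citet{mazumder2023}.
\citet{wager2015} assume bounded responses and a minimum leaf size.
\citet{mazumder2023} assume bounded noise, and remark that truncating
sub-Gaussian noise may cost a logarithm. The case $k=2$ of \eqref{eq:moments} is
how we avoid that cost.

Part~(i) of Lemma~\ref{lem:compare} is a relative deviation bound of
Vapnik--Chervonenkis type. An analogue of~(ii) for the noise alone is Theorem~2
of \citet{bettinger2026}. Part~(iii) is the case we need of Lemma~2.5 of
\citet{xu2026cart}, which is stated for larger cell classes and general designs.
The square-root scale for impurity decreases also appears in \citet{tan2026}.
\end{remark}

\subsection{Sufficient impurity decrease and local smoothness}

The following condition is due to \citet{chi2022}. Since
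$\Delta_{\max}(A)\le V(A)$, we take $\lambda\le1$, as do \citet{xu2026cart}.

\begin{assumption}[Sufficient impurity decrease]\label{as:sid}
For some $\lambda\in(0,1]$, every $A\in\mathcal A_S$ has
$\Delta_{\max}(A)\ge\lambda V(A)$.
\end{assumption}

\begin{definition}[Local anisotropic H\"older regularity]\label{def:holder}
Fix $L\ge1$, $\alpha_{\min}>0$ and measurable
$\alpha_j\colon[0,1]\to[\alpha_{\min},1]$. We call $f^*$ \emph{locally H\"older}
if $|f^*(\bx)-f^*(\bx')|\le L\sum_j|x_j-x_j'|^{\alpha_j(x_j)}$ for all
$\bx,\bx'$.
\end{definition}

Let $\bar\alpha_S(\bx)$ be the harmonic mean of $\alpha_j(x_j)$ over $j\in S$.
Suppressing the dependence on $\bx$, define
\begin{equation}\label{eq:exponents}
a=\frac{\bar\alpha_S(\bx)}{2\bar\alpha_S(\bx)+s},\qquad
q=\frac{s}{2\bar\alpha_S(\bx)+s},
\qquad\text{so that}\qquad
q=1-2a=\sum_{j\in S}\frac{a}{\alpha_j(x_j)} .
\end{equation}

\section{Pointwise spatial adaptation for CART-MID}

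The remaining hypotheses are Assumptions~4.1--4.3 of \citet{xu2026cart}.

\begin{assumption}[Pathwise competitive split-scale regularity]\label{as:scale}
There is $\omega\in(0,1]$ with the following property. Let $A$ be reached from a
cell of $\mathcal A_S$ by one or more competitive splits along relevant
coordinates, and let $\Dpa$ be the population impurity decrease of the last of
them. Then, for each $\bx\in A$ and each coordinate $j$ used by these splits,
\[
\len_j(A)\ge\omega\left(\frac{\Dpa}{L^2\Vol(A)}\right)^{1/(2\alpha_j(x_j))}.
\]
\end{assumption}

\begin{assumption}[Bias visibility on large cells]\label{as:bias}
There are $\zeta\ge1$ and $\chi\in(0,1]$ such that, for each $A\in\mathcal A_S$
of positive mass and each $\bx\in A$,
\[
p_A\ge\chi\bigl(V(A)/L^2\bigr)^q
\quad\Longrightarrow\quad
|f^*(\bx)-\mu_A|\le\zeta L^qV(A)^a .
\]
\end{assumption}

\begin{assumption}[Sparsity separation]\label{as:sep}
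For some $\vartheta\in(0,1]$, every $A\in\mathcal A_S$ has
$\Delta_{\max}(A,S^c)\le(1-\vartheta)^2\Delta_{\max}(A,S)$.
\end{assumption}

The smallest threshold we allow is
\[
\delta_*=\left(\frac{60K\eps}{\vartheta}\right)^2
=60^4\,\vartheta^{-2}K^2\,\frac{s\log(nd)+u}{n}.
\]

\begin{theorem}[Pointwise upper bound for CART-MID]\label{thm:main}
Let $f^*$ be locally H\"older. Suppose that Assumptions~\ref{as:density},
\ref{as:subg}, \ref{as:sid} and \ref{as:scale}--\ref{as:sep} hold, with
\begin{equation}\label{eq:chi}
\chi\le\frac{p_{\min}}2\,\omega^{2s/(s+2)}\lambda^{s/(2\alpha_{\min}+s)} .
\end{equation}
Then, with probability at least $1-e^{-u}$, for all $\delta\in[\delta_*,1]$ and
all $\bx\in[0,1]^d$,
\begin{equation}\label{eq:main}
|\hat f_\delta(\bx)-f^*(\bx)|
\le\frac{3\zeta}{\omega\sqrt{p_{\min}}}\,
L^{s/(2\bar\alpha_S(\bx)+s)}
\left(\frac\delta\lambda\right)^{\bar\alpha_S(\bx)/(2\bar\alpha_S(\bx)+s)} .
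\end{equation}
\end{theorem}

Taking $\delta=C\vartheta^{-2}K^2(s\log(nd)+u)/n\le1$, with any universal
$C\ge60^4$, gives Theorem~4.4 of \citet{xu2026cart} with the same dependence on
every parameter. We have not tried to optimize the numerical constants.

\begin{remark}[The constant in the condition on $\chi$]\label{rem:chi}
\citet{xu2026cart} state \eqref{eq:chi} with an unspecified constant, depending
on $p_{\min}$ and $\alpha_{\min}$, in place of $p_{\min}/2$. The constant
supplied by the proofs of their Lemma~D.4 and Proposition~D.2 is at most
$p_{\min}/2$, so \eqref{eq:chi} is no more restrictive. The constant cannot be
arbitrary: Appendix~\ref{app:chi} shows that the conclusion fails if it is large.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

One lemma collects everything we need to know about the fitted tree.

\begin{lemma}[Splits and leaves]\label{lem:tree}
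Suppose Assumptions~\ref{as:density}, \ref{as:subg}, \ref{as:sid}
and~\ref{as:sep} hold. Let $\delta\ge\delta_*$ and $\delta_0=(5/6)^2\delta$. On
$\mathcal E$, every split made by CART-MID$(\delta)$ is competitive, uses a
relevant coordinate, and has $\Delta(A,j,b)\ge\delta_0$. Every leaf $A$ satisfies
\begin{equation}\label{eq:leaf}
V(A)\le2\delta_0/\lambda
\qquad\text{and}\qquad
p_A(\overline Y_A-\mu_A)^2\le\delta_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=\vartheta/6\le1/6$, so that $10K\eps\le\eta\sqrt\delta$. Suppose a node
$A\in\mathcal A_S$ is split at $(j,b)$, and put
$M=\widehat\Delta_{\max}(A)^{1/2}\ge\sqrt\delta$. By
Lemma~\ref{lem:compare}(iii),
\[
(1-\eta)M\le\Delta(A,j,b)^{1/2}\le\Delta_{\max}(A)^{1/2}\le(1+\eta)M .
\]
In particular $\Delta(A,j,b)\ge\delta_0$. The ratio $(1-\eta)/(1+\eta)$ is at
least $5/7>1/\sqrt2$, so the split is competitive. The same ratio exceeds
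$1-\vartheta$, so Assumption~\ref{as:sep} forces $j\in S$. By induction from the
root, every node lies in $\mathcal A_S$, and the claims about splits follow.

At a leaf, Lemma~\ref{lem:compare}(iii) gives
$\Delta_{\max}(A)\le(7/6)^2\delta\le2\delta_0$, and SID yields the first bound in
\eqref{eq:leaf}. If the leaf is not the root, then \eqref{eq:delta} for the split
that created it gives $(50K\eps)^2\le\delta_0\le\Dpa\le4K^2p_A$. Hence
$\sqrt{p_A}\le2\sqrt{\hat p_A}$ by Lemma~\ref{lem:compare}(i), and this is
trivially true at the root. Now Lemma~\ref{lem:compare}(ii) gives
$\sqrt{p_A}\,|\overline Y_A-\mu_A|\le8K\eps\le\sqrt{\delta_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\mathcal E$. Fix $\delta$ and $\bx$, let $A$ be the leaf containing
$\bx$, and write
\[
\alpha_j=\alpha_j(x_j),\qquad \tau=\delta_0/L^2\le1,\qquad
w=\omega^{2s/(s+2)}\le1 .
\]

\medskip\noindent\textbf{Step 1: The leaf is large.}
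We claim that $\Vol(A)\ge w\tau^q$. If not, then $\tau/\Vol(A)>\tau^{2a}/w$. For
each coordinate $j$ split on the path to $A$, Lemma~\ref{lem:tree},
Assumption~\ref{as:scale} and $\alpha_j\le1$ then give
\[
\len_j(A)\ge\omega\,(\tau^{2a}/w)^{1/(2\alpha_j)}
\ge\omega w^{-1/2}\tau^{a/\alpha_j}
=w^{1/s}\tau^{a/\alpha_j}.
\]
The last expression is at most $1$, so it is also a lower bound on $\len_j(A)$
when $j$ was never split. Since $A\in\mathcal A_S$, multiplying over $j\in S$ and
using \eqref{eq:exponents} gives $\Vol(A)\ge w\tau^q$, a contradiction. Therefore
\begin{equation}\label{eq:mass}
p_A\ge p_{\min}w\tau^q .
\end{equation}

\medskip\noindent\textbf{Step 2: The sampling error.}
By \eqref{eq:leaf} and \eqref{eq:mass},
\[
|\overline Y_A-\mu_A|\le\left(\frac{L^2\tau}{p_{\min}w\tau^q}\right)^{1/2}
=\frac{L^q\delta_0^a}{\sqrt{p_{\min}w}}
\le\frac{L^q\delta_0^a}{\omega\sqrt{p_{\min}}}.
\]

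\medskip\noindent\textbf{Step 3: The bias.}
Since $q\le s/(2\alpha_{\min}+s)\le1$ and $\lambda\le1$, the bounds
\eqref{eq:leaf}, \eqref{eq:chi} and \eqref{eq:mass} give in turn
\[
\chi\bigl(V(A)/L^2\bigr)^q\le2\chi\lambda^{-q}\tau^q\le p_{\min}w\tau^q\le p_A .
\]
So Assumption~\ref{as:bias} applies, and
$|f^*(\bx)-\mu_A|\le\zeta L^q(2\delta_0/\lambda)^a\le2\zeta L^q(\delta/\lambda)^a$.
Adding the bound of Step~2 proves \eqref{eq:main}, because $\delta_0\le\delta$
and $\lambda,\omega,p_{\min}\le1\le\zeta$.
\end{proof}

\begin{remark}[Comparison with previous work]
The proof of \citet{xu2026cart} passes through fourteen auxiliary statements,
numbered 2.5--2.7, B.1--B.7 and D.1--D.4 there. It uses an entropy integral,
symmetrization, Ledoux--Talagrand contraction, Bousquet's inequality and peeling,
partly by reference to \citet{xu2026erm}, and a further conditional union bound
for the noise. The three lemmas here use none of these tools. We keep from their
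argument the bound $\Dpa\le4K^2p_A$ and the idea of multiplying side lengths.
They multiply over the random set of split coordinates and then compare two
harmonic means, which Step~1 avoids.
\end{remark}

\section{1D pointwise spatial adaptation for CART-MID}\label{sec:1d}

When $d=s=1$, Assumption~\ref{as:sep} holds with $\vartheta=1$, and
\citet[Theorem~3.1]{xu2026cart} show that Assumptions~\ref{as:scale}
and~\ref{as:bias} can be dropped. That result also follows from
Lemma~\ref{lem:tree}. Write $\alpha=\alpha_1$.

\begin{theorem}[One-dimensional upper bound]\label{thm:1d}
Let $d=1$ and $\vartheta=1$. Let $f^*$ be locally H\"older, and suppose that
Assumptions~\ref{as:density}, \ref{as:subg} and~\ref{as:sid} hold. Then, with
probability at least $1-e^{-u}$, for all $\delta\in[\delta_*,1]$ and
$x\in[0,1]$,
\[
|\hat f_\delta(x)-f^*(x)|\le
10\left(\frac{L^{1/\alpha(x)}\delta}{\lambda p_{\min}}\right)^{\alpha(x)/(2\alpha(x)+1)} .
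\]
\end{theorem}

The proof is in Appendix~\ref{app:1d}.

\section{Discussion}

The data enter the analysis of CART-MID only through \eqref{eq:moments}. For a
fixed law of $(\bX,Y)$, the bounds above therefore hold for any sample,
independent or not, that satisfies \eqref{eq:moments} for some $\eps>0$, provided
$(60K\eps/\vartheta)^2\le\delta\le1$. We have not weakened the structural
assumptions of \citet{xu2026cart}. Nor have we revisited their sufficient
conditions, or their results on minimum leaf size and end cuts, on which the
upper bounds do not depend.

\appendix

\section{Concentration tools}\label{app:conc}

Dividing $Y$ by $K$, we take $K=1$ in both proofs.

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Put $\gamma=\eps/22$, so that $n\gamma^2\ge7(s\log(nd)+u)$, and let
$r_B=\sqrt{p_B}\vee\gamma$. Let $W$ be any of $1,Y_+,Y_-,Y^2$. Then
$\E[W\mid\bX]\le1$. Also $0\le W\le1+Y^2$, so $\E[e^W\mid\bX]\le2e<6$.

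\medskip\noindent\textbf{Step 1: One cell.}
For $|t|\le1$, the exponential series gives $e^{tW\1_B}\le1+tW\1_B+t^2e^W\1_B$.
Hence
\[
\E\bigl[e^{tW\1_B}\bigr]\le\exp\{tP(W\1_B)+6t^2p_B\}.
\]
Take $t=\pm\gamma/r_B$, so that $t^2p_B\le\gamma^2$. By independence,
$\exp\{nt(P_n-P)(W\1_B)\}$ has mean at most $e^{6n\gamma^2}$. By Markov's
inequality, outside an event of probability at most $2e^{-n\gamma^2}$,
\begin{equation}\label{eq:onecell}
|(P_n-P)(W\1_B)|\le7\gamma r_B .
\end{equation}

\medskip\noindent\textbf{Step 2: Grid cells.}
For each $j$, partition $[0,1]$ into $n$ intervals of probability $1/n$ under the
law of $X_j$, which has no atoms. Call $B\in\mathcal B$ a \emph{grid cell} if each
side is a union of consecutive intervals of the corresponding partition. A side
has at most $\binom{n+1}2+1\le n^2$ possible values, including the empty set, so
there are at most $d\,n^{2(s+1)}\le(nd)^{4s}$ grid cells. Let $\mathcal E$ be the
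event that \eqref{eq:onecell} holds for all grid cells and all four choices of
$W$. It fails with probability at most
\[
8(nd)^{4s}e^{-n\gamma^2}\le8(nd)^{-3s}e^{-u}\le e^{-u}.
\]

\medskip\noindent\textbf{Step 3: All cells.}
Round the sides of $B\in\mathcal B$ inward and outward to get grid cells
$B^-\subseteq B\subseteq B^+$. These differ in at most $s+1$ sides, each by at
most two grid intervals. Therefore
\[
p_{B^+}-p_{B^-}\le2(s+1)/n\le\gamma^2,
\qquad\text{and so}\qquad r_{B^\pm}\le\sqrt2\,r_B .
\]
Since $W\ge0$, the number $P_n(W\1_B)$ lies between $P_n(W\1_{B^-})$ and
$P_n(W\1_{B^+})$. Since $\E[W\mid\bX]\le1$, both $P(W\1_{B^\pm})$ are within
$\gamma^2$ of $P(W\1_B)$. On $\mathcal E$ it follows that
\[
|(P_n-P)(W\1_B)|\le7\sqrt2\,\gamma r_B+\gamma^2\le11\gamma r_B .
\]
As $Y=Y_+-Y_-$ and $22\gamma=\eps$, this proves \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
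In (i) and (ii) we drop the subscript $B$ and write $m=\sqrt p\vee\eps$.

\medskip\noindent(i) Let $D=|\sqrt{\hat p}-\sqrt p|$. Then
\[
D(\sqrt p\vee D)\le D(\sqrt{\hat p}+\sqrt p)=|\hat p-p|\le\eps(\sqrt p\vee\eps),
\]
which forces $D\le\eps$. In particular, $m\le\sqrt{\hat p}+\eps$.

\medskip\noindent(ii) Recall that $|\mu|\le1$. If $\sqrt{\hat p}\ge\eps$, then
$m\le2\sqrt{\hat p}$, and \eqref{eq:moments} with $k=0,1$ gives
\[
\hat p\,|\overline Y-\mu|=\bigl|(P_n-P)\bigl((Y-\mu)\1_B\bigr)\bigr|
\le2\eps m\le4\eps\sqrt{\hat p}.
\]
If $\sqrt{\hat p}<\eps$, then $m\le2\eps$. Cauchy--Schwarz and
\eqref{eq:moments} with $k=2$ give
\[
\hat p\,\overline Y^{\,2}\le P_n(Y^2\1_B)\le p+\eps m\le6\eps^2,
\]
so $\sqrt{\hat p}\,|\overline Y-\mu|\le(\sqrt6+1)\eps\le4\eps$.

\medskip\noindent(iii) Minimizing a quadratic shows that
\[
h:=\left(\frac{p_Lp_R}{p_L+p_R}\right)^{1/2}
=\min_{0\le t\le1}\bigl\|\bigl(t\sqrt{p_L},\,(1-t)\sqrt{p_R}\bigr)\bigr\|_2 ,
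\]
and likewise for the empirical version $\hat h$. Thus
$\hat h\le\min\{\sqrt{\hat p_L},\sqrt{\hat p_R}\}$, and $|\hat h-h|\le\eps$ by (i)
and the triangle inequality. By \eqref{eq:delta} and (ii),
\[
\bigl|\widehat\Delta^{1/2}-\Delta^{1/2}\bigr|
\le\hat h\,|\overline Y_L-\mu_L|+\hat h\,|\overline Y_R-\mu_R|
+|\hat h-h|\,|\mu_L-\mu_R|
\le4\eps+4\eps+2\eps . \qedhere
\]
\end{proof}

\section{Proof of the one-dimensional upper bound}\label{app:1d}

This appendix and the next are not used in the proof of Theorem~\ref{thm:main}.
The two steps below shorten the proofs of Lemmas~3.3 and~3.2 of
\citet{xu2026cart}, and follow the same ideas.

\begin{proof}[Proof of Theorem~\ref{thm:1d}]
Work on $\mathcal E$ and let $A$ be the leaf containing $x$. Write
$\alpha=\alpha(x)$, so that $1/a=2+1/\alpha$, and put
$\Phi(v)=(L^{1/\alpha}v/p_{\min})^a$.

\medskip\noindent\textbf{Step 1: The bias.}
Let $I\ni x$ be an interval of length $\ell>0$. Both $U=|f^*(x)-\mu_I|$ and
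$\sigma_I=\Var[f^*(X)\mid X\in I]^{1/2}$ are at most $L\ell^\alpha$. Hence
$\rho=(U/(2L))^{1/\alpha}\le\ell$. The points of $I$ within distance $\rho$ of $x$
form a set of length at least $\rho$, on which $|f^*-\mu_I|\ge U/2$. So
$V(I)\ge p_{\min}\rho(U/2)^2$. Also
$V(I)\ge p_{\min}\ell\sigma_I^2\ge p_{\min}(\sigma_I/L)^{1/\alpha}\sigma_I^2$.
These two bounds rearrange to
\begin{equation}\label{eq:1dbias}
|f^*(x)-\mu_I|\le2\Phi(V(I)),\qquad\sigma_I\le\Phi(V(I)).
\end{equation}
By \eqref{eq:leaf}, $|f^*(x)-\mu_A|\le2\Phi(2\delta_0/\lambda)$.

\medskip\noindent\textbf{Step 2: The sampling error.}
Suppose $A$ has a parent $A'$. Its split is competitive, so SID gives
$V(A)\le V(A')\le2\Dpa/\lambda$. If $p_A\le p_{A'}/2$, then
\[
\Dpa=\frac{p_Ap_{A'}}{p_{A'}-p_A}(\mu_A-\mu_{A'})^2\le2p_A(\mu_A-\mu_{A'})^2 .
\]
Otherwise $\Dpa\le V(A')\le2p_A\sigma_{A'}^2$. In both cases \eqref{eq:1dbias}
yields $\Dpa\le32p_A\Phi(2\Dpa/\lambda)^2$. Since $\Phi(v)^2/v$ is decreasing and
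$\Dpa\ge\delta_0$, we get
\[
\delta_0\le32p_A\Phi(2\delta_0/\lambda)^2 .
\]
This also holds if $A$ is the root, because then $p_A=1$ and
$\delta_0\le\delta_0^{2a}\le\Phi(2\delta_0/\lambda)^2$. By \eqref{eq:leaf},
$|\overline Y_A-\mu_A|\le\sqrt{32}\,\Phi(2\delta_0/\lambda)$. As $a\le1/3$, the
total error is at most
$(2+\sqrt{32})\,2^{1/3}\Phi(\delta/\lambda)\le10\,\Phi(\delta/\lambda)$.
\end{proof}

\section{Calculation for Remark~\ref{rem:chi}}\label{app:chi}

We show that if $p_{\min}/2$ in \eqref{eq:chi} is replaced by $512$, then
\eqref{eq:main} fails for large $s$, even up to a constant factor. Let
$d=s\ge24$, let $\bX$ be uniform, and let $Y=f^*(\bX)=\sum_jX_j$. Take $K=2s$,
$L=\vartheta=u=1$ and $\alpha_j\equiv1$, so that $q=s/(s+2)$ and $a=1/(s+2)$. Take
$\delta=\delta_*$, with $n$ so large that $\delta\le1$.

Consider a cell $A$ with volume $v>0$, sides $\ell_j$ and longest side $\ell$. It
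has $V(A)=v\sum_j\ell_j^2/12$, and cutting side $j$ in the ratio $t:(1-t)$ gives
$\Delta=v\,t(1-t)\ell_j^2/4$. Hence SID holds with $\lambda=3/(4s)$. A competitive
split has $t(1-t)\ell_j^2\ge\ell^2/8$, so both pieces of side $j$ have length at
least $\ell/8$. Either child $B$ has $\Delta/\Vol(B)\le\ell^2/4$. Since $\ell$
does not increase along a path, Assumption~\ref{as:scale} holds with
$\omega=1/4$.

The AM--GM inequality gives $V(A)^q\ge(s/12)^qv$. With $\chi=(24/s)^q$, the
premise of Assumption~\ref{as:bias} is therefore never met, and that assumption
holds with $\zeta=1$. Moreover
$\chi=(32\lambda)^q\le512\,\omega^{2s/(s+2)}\lambda^q$.

Steps~1 and~2 of the proof of Theorem~\ref{thm:main} do not use \eqref{eq:chi}.
On $\mathcal E$, they show that the leaf $A$ containing the origin satisfies
\[
\mu_A=\frac12\sum_j\ell_j\ge\frac s2\Vol(A)^{1/s}\ge\frac s8\,\delta_0^a,
\qquad
|\overline Y_A-\mu_A|\le4\delta_0^a .
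\]
The error at the origin is thus at least $(s/8-4)\delta_0^a$. The right-hand side
of \eqref{eq:main} is $12(4s\delta/3)^{1/(s+2)}$, which is at most a universal
constant times $\delta_0^a$.

\end{document}
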